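\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\setlist[enumerate]{label=(\roman*)}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\nN}{\mathcal{NN}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The exact depth--norm law for approximation by deep networks
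with arbitrary 1-Lipschitz activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers networks of unrestricted width with $L\ge2$ hidden layers, in which the product of the $\ell^\infty$ operator norms of the weights is at most $K$ and each neuron may use any 1-Lipschitz activation. Their worst-case uniform error on the H\"older ball of order $r$ on $[0,1]^d$, $d\ge2$, is shown to be of exact order $K^{-r/(s_L-r)}$ for $r<s_L$, where
\[
s_L=\frac d2+\Bigl((d/2)^{L-1}+\sum_{j=0}^{L-1}(d/2)^j\Bigr)^{-1}.
\]
For $r>s_L$ the error vanishes at a finite $K$. There are no logarithmic factors, and for $d\ge3$ and $r<d/2$ the constants in both bounds are independent of the depth. In that range the best order at any depth is $K^{-2r/(d-2r)}$, and it is reached precisely when $L\ge\log_{d/2}\log K-O(1)$. At each fixed depth the same rates hold for activations with derivative in $[0,1]$. The $L^2$ metric entropy of the networks vanishing at the origin is also determined up to constants. The lower bounds apply to every 1-Lipschitz activation, whereas the upper bounds use the freedom to choose the activations.
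\end{abstract}

\noindent\textbf{Keywords:} Approximation theory, Deep learning, Norm constraints, Metric entropy.\\
\textit{MSC}: 41A25, 41A46, 68T07.

\section{Introduction}

A neural network alternates affine maps with scalar nonlinearities. With $L$ hidden layers it has the form
\begin{equation}\label{eq:nn}
\phi=T_L\circ\sigma_{L-1}\circ T_{L-1}\circ\dots\circ\sigma_0\circ T_0:\R^d\to\R,\qquad T_\ell(u)=A_\ell u+b_\ell,
\end{equation}
where $\sigma_\ell$ acts entrywise, possibly by a different activation function in each entry. The number $L$ is the \emph{depth}, and the largest hidden dimension $W$ is the \emph{width}. Let $\|A\|$ be the largest $\ell^1$ norm of a row of $A$. For 1-Lipschitz activations, a bound $\prod_\ell\|A_\ell\|\le K$ controls the Lipschitz constant and the sample complexity of $\phi$ at every width. The subject of this paper is the accuracy that such a bound leaves available, for targets of H\"older smoothness $r$ on $[0,1]^d$.

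The density of networks among continuous functions goes back to \citet{cybenko} and \citet{leshno}. Rates in terms of the number of weights were obtained by \citet{yarotsky} and many others. Rates in terms of $K$ for deep ReLU networks were studied by \citet{jiao}. They proved the upper bound $K^{-r/(d+1)}$ and, for $d>2r$, the lower bound
\begin{equation}\label{eq:old}
(K^2L)^{-r/(d-2r)},
\end{equation}
which rests on the Rademacher estimate of \citet{golowich}. \citet{mtd} posed the problem for arbitrary activations with derivative in $[0,1]$, allowed to differ within a layer, and extended \eqref{eq:old} beyond ReLU. Their upper bound $W^{-r/d}+K^{-1}$ is stated for $K\gtrsim W$, so it yields at best $K^{-r/d}$.

For one hidden ReLU layer the sharp rate is $K^{-2r/(d+3-2r)}$, see \citet{yangzhou} and \citet{maiale}. The latter paper also shows that a second layer improves this rate, without a matching lower bound. The situation for metric entropy is similar. The shallow ReLU exponent is due to \citet{siegelxu}, while the bounds of \citet{nakhleh} for deep classes leave a gap in the exponent.

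Two questions about \eqref{eq:old} thus arise. Can some choice of Lipschitz activations attain its exponent? And can depth be exchanged for norm, as the factor $L$ suggests? We answer both by finding the exact order of the error when the width is free and all 1-Lipschitz activations are allowed, as in the deep spline networks studied by \citet{neumayer}. For $d\ge2$, $L\ge2$ and $r<s_L$, it is
\[
K^{-r/(s_L-r)},\qquad s_2=\frac d2+\frac1{d+1},\quad s_3=\frac d2+\frac2{d^2+d+2},\quad\dots,\quad s_L\downarrow\frac d2 .
\]
For Lipschitz targets in the plane this reads $K^{-(L+1)}$. For Lipschitz targets in dimension three it reads $K^{-4/3},K^{-14/9},\dots$, with limit $K^{-2}$. Every layer therefore improves the exponent, and no fixed depth attains that of \eqref{eq:old}.

For $d\ge3$ and $r<d/2$ the constants do not depend on $L$, so one formula describes all joint regimes of depth and norm. Depth helps up to $\log_{d/2}\log K$ layers, and all further layers together gain only a constant factor. We do not claim that ReLU, or another standard activation, attains these rates.

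Uniformity in $L$ is the main difficulty, since neither proof may lose a fixed factor per layer. In the upper bound, each layer multiplies a slowly varying amplitude by a rapidly oscillating function. The closest earlier construction is the two-layer one of \citet{maiale}, which also modulates an amplitude. Here the multiplication leaves the cost of the amplitude unchanged, and a vector balancing lemma keeps all amplitudes bounded at once. In the lower bound, two Gaussian complexities bound each other from one layer to the next, with losses whose product converges when $d\ge3$.

\subsection{Outline of the paper}

Section~\ref{sec:prelim} fixes the network classes, collects the facts on Gaussian complexity that we need, and states the main results. Section~\ref{sec:upper} proves the upper bound and Section~\ref{sec:lower} the lower bound. Appendix~\ref{app} proves an auxiliary Rademacher estimate.

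\section{Preliminaries}\label{sec:prelim}

\subsection{Neural networks}

\begin{definition}
We write $\nN(L,K)$ for the set of networks \eqref{eq:nn} of any finite width, restricted to $[0,1]^d$, such that all activations are 1-Lipschitz and $\prod_{\ell=0}^L\|A_\ell\|\le K$. The subclass with nondecreasing activations is $\nN^\uparrow(L,K)$. The value $L=\infty$ stands for the union over all depths.
\end{definition}

Following \citet{ew} and \citet{nakhleh}, we describe these classes by iterated convex hulls. Let $\Sigma$ be the set of 1-Lipschitz functions $\sigma:\R\to\R$ with $\sigma(0)=0$. In $C([0,1]^d)$, set
\[
\cF_0=\{x\mapsto w\cdot x:\|w\|_1\le1\},\qquad
\cF_{L+1}=\overline{\operatorname{conv}}\,\{\sigma\circ g:\sigma\in\Sigma,\ g\in\cF_L\}.
\]
These sets are closed, convex and symmetric. Their elements vanish at $0$ and are 1-Lipschitz for $\|\cdot\|_\infty$, so they take values in $[-1,1]$. The \emph{cost} of a continuous function $f$ at depth $L$ is
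\[
[f]_L=\inf\{K>0:f-f(0)\in K\cF_L\}\in[0,\infty].
\]

\begin{proposition}\label{prop:calc}
The cost has the following properties.
\begin{enumerate}
\item \textbf{Composition.} $[\cdot]_L$ is a seminorm, lower semicontinuous under uniform convergence, and $[\sigma\circ f]_{L+1}\le\Lip(\sigma)[f]_L$. In particular $[f]_{L+1}\le[f]_L$.
\item \textbf{Realization.} Every $\phi\in\nN(L,K)$ has $[\phi]_L\le K$. Conversely, if $[f]_L\le K$, then $f$ is a uniform limit of networks with activations in $\Sigma$, with $\|A_\ell\|\le1$ and $b_\ell=0$ for $\ell<L$, and with $\|A_L\|\le K$ and $b_L=f(0)$.
\item \textbf{Change of variable.} If $\tau\in[0,\frac12]^d$, then $[f(\cdot/2+\tau)]_L\le[f]_L$.
\item \textbf{Product.} If $\lambda:\R\to\R$ is smooth and periodic, then $[\prod_{i=1}^k\lambda\circ f_i]_{L+1}\le C_{\lambda,k}\sum_{i=1}^k[f_i]_L$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The first claims hold because $\cF_L$ is closed, convex and symmetric. If $f=f(0)+Kg$ and $\Lip(\sigma)\le1$, then $\sigma\circ f=\sigma(f(0))+K\tilde\sigma\circ g$, where $\tilde\sigma(t)=(\sigma(f(0)+Kt)-\sigma(f(0)))/K$ belongs to $\Sigma$.

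(ii) By (i) and induction, each output of $T_\ell$ has cost at most $\prod_{j\le\ell}\|A_j\|$ at depth $\ell$. Conversely, the activations are 1-Lipschitz, so omitting all closures in the definition of $\cF_L$ gives a dense subset. Its elements are realized by placing subnetworks side by side.

(iii) Absorb the change of variable into $T_0$ and use (i) and (ii).

(iv) Expand $\prod_i\lambda(t_i)$ in a Fourier series $\sum_\nu a_\nu\cos(\nu\cdot t+b_\nu)$. Then $\sum_\nu|a_\nu|\|\nu\|_\infty<\infty$, and (i) applies to each term.
\end{proof}

By (i), the triangle inequality for $[\cdot]_L$ extends to integrals of continuous families of functions.

\subsection{Rademacher and Gaussian complexity}

Let $Z$ be the centered Gaussian process on $L^2([0,1]^d)$ with $\E Z(f)Z(g)=\ip fg$. The \emph{Gaussian complexity} $G(S)$ of a set $S$ is the supremum of $\E\max_{f\in S'}Z(f)$ over its finite subsets $S'$. It is additive under Minkowski sums, and unchanged by taking $-S$ or the closed convex hull. Let $\cN(S,\delta)$ be the least number of closed $L^2$ balls of radius $\delta$ that cover $S$. We use three classical facts, see \citet[Chapters 2, 5 and 13]{blm}.
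\begin{enumerate}[label=(G\arabic*)]
\item \emph{Sudakov--Fernique.} If centered Gaussian processes satisfy $\E(X_s-X_t)^2\le\E(Y_s-Y_t)^2$ for all $s,t$, then $\E\sup X\le\E\sup Y$. In particular, orthogonal projections do not increase $G$.
\item \emph{Sudakov.} $\log\cN(S,\delta)\le CG(S)^2/\delta^2$ with a universal $C$.
\item \emph{Concentration.} If $S_1,\dots,S_m$ lie in the ball of radius $R$ about $0$, then $G(\bigcup_iS_i)\le\max_iG(S_i)+R\sqrt{2\log m}$.
\end{enumerate}

We also need a bound on $G(\cF_L)$ without the factor $\sqrt L$ of \citet{golowich}. For $g\in\R^n$, let $\Psi(g)$ be the length of the smallest interval containing $0,g_1,\dots,g_n$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:rad}
Let $T\subset\R^n$ be finite and symmetric, with $\Psi\le1$ on $T$. Let $\cH$ be the smallest closed convex set that contains $T$ and is invariant under the entrywise action of every $\sigma\in\Sigma$. For $\xi$ uniform on $\{\pm1\}^n$,
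\[
\E\sup_{g\in\cH}\ip\xi g\le\E\max_{g\in T}\ip\xi g+4\sqrt n .
\]
\end{lemma}

\begin{corollary}\label{cor:global}
For every $L$, $G(\cF_L)\le G_0:=4+\sqrt d$.
\end{corollary}

\begin{proof}
Let $z_1,\dots,z_n$ be a uniform grid in the cube, and let $T$ consist of the values of $\pm x_1,\dots,\pm x_d$ on it. Then $\E\max_T\ip\xi g\le\E\|\sum_i\xi_iz_i\|_2\le\sqrt{dn}$, and $\cH$ contains the values of every $f\in\cF_L$. For finite $S\subset\cF_L$, the vector $(n^{-1/2}\sum_i\xi_if(z_i))_{f\in S}$ has bounded second moments and converges in law to $(Z(f))_{f\in S}$ as the grid is refined. The expected maxima therefore converge.
\end{proof}

\subsection{Main results}

\begin{definition}
Let $r=m+\beta$ with $m\ge0$ an integer and $\beta\in(0,1]$. The class $\Lip_r$ consists of the restrictions to $[0,1]^d$ of the functions on $\R^d$ whose derivatives of order at most $m$ are bounded by $1$, and whose derivatives of order $m$ are $\beta$-H\"older with constant $1$ for $\|\cdot\|_\infty$. For a class $\Phi$ of networks,
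\[
\cE(\Lip_r,\Phi)=\sup_{f\in\Lip_r}\inf_{\phi\in\Phi}\max_{x\in[0,1]^d}|f(x)-\phi(x)|.
\]
\end{definition}

The exponents are defined by
\begin{equation}\label{eq:exp}
e_1=\frac12,\qquad\frac1{e_{L+1}}=1+\frac d{2e_L},\qquad s_L=\frac d2+e_L,\qquad s_\infty=\frac d2 .
\end{equation}
Equivalently, $e_{L+1}=e_L/s_L$. Solving the recursion gives the formula in the abstract. Thus $e_L=1/(L+1)$ for $d=2$, and $e_L\asymp(2/d)^L$ for $d\ge3$.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $2\le L<\infty$ and $r>0$. There are constants $c,C>0$, depending on $d,r,L$, for which the following hold.
\begin{enumerate}
\item \textbf{Upper bound.} If $r<s_L$, then for all $K\ge1$,
\[
\cE(\Lip_r,\nN(L,K))\le CK^{-r/(s_L-r)}.
\]
If $r>s_L$, then $\cE(\Lip_r,\nN(L,K))=0$ for $K\ge C$.
\item \textbf{Lower bound.} If $r<s_L$, then for all $K\ge1$,
\[
\cE(\Lip_r,\nN(L,K))\ge cK^{-r/(s_L-r)},
\]
even when the error is measured in $L^2$.
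\item \textbf{Uniformity in the depth.} If $d\ge3$ and $r<d/2$, then $c$ and $C$ can be chosen to depend only on $d$ and $r$, and both bounds also hold for $L=\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:entropy}
Let $d\ge2$ and $2\le L<\infty$. There are $c,C>0$ such that
\[
c\,\eps^{-d/s_L}\le\log\cN(\cF_L,\eps)\le C\eps^{-d/s_L}\qquad\text{for }0<\eps\le c .
\]
The constants depend on $L$ if $d=2$, and only on $d$ if $d\ge3$.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $d\ge2$ and $2\le L<\infty$.
\begin{enumerate}
\item \textbf{Monotone activations.} Parts (i) and (ii) of Theorem~\ref{thm:main} hold for $\nN^\uparrow(L,K)$.
\item \textbf{Separation of consecutive depths.} If $s_{L+1}<r<s_L$, then one fixed $K$ gives arbitrary accuracy on $\Lip_r$ at depth $L+1$, while accuracy $\eps$ at depth $L$ requires $K\gtrsim\eps^{-(s_L-r)/r}$ as $\eps\to0$.
\item \textbf{Useful depth.} Let $d\ge3$ and $r<d/2$, and let $L$ depend on $K$. As $K\to\infty$, we have $\cE(\Lip_r,\nN(L,K))=O(K^{-2r/(d-2r)})$ if and only if $L\ge\log_{d/2}\log K-O(1)$.
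\end{enumerate}
\end{corollary}

\begin{proof}
A 1-Lipschitz $\sigma$ is the difference of the nondecreasing 1-Lipschitz functions $(t\pm\sigma(t))/2$. Splitting each neuron gives $\nN^\uparrow(L,K)\subset\nN(L,K)\subset\nN^\uparrow(L,2^LK)$, which proves (i). Part (ii) is immediate from the theorem. For (iii), the logarithm of $K^{-r/(s_L-r)}/K^{-2r/(d-2r)}$ is comparable to $e_L\log K\asymp(2/d)^L\log K$.
\end{proof}

\begin{remark}
The lower bound allows arbitrary biases. The networks in the proof of the upper bound satisfy $\|(A_\ell,b_\ell)\|\le1$ for $\ell<L$ and $\|(A_L,b_L)\|\le K$. Hence Theorem~\ref{thm:main} also holds under the constraint of \citet{mtd}, which counts the biases.
\end{remark}

\begin{remark}
When the biases are free, one fixed activation suffices, by the device of \citet{mp}. Let $(\sigma^{(k)})_{k\ge1}$ be dense in $\Sigma$ for uniform convergence on $[-1,1]$. Choose a 1-Lipschitz $\sigma_*$ with $\sigma_*(2k+t)-\sigma_*(2k)=\sigma^{(k)}(t)$ for $|t|\le1$. The networks of Proposition~\ref{prop:calc}(ii) evaluate their activations only on $[-1,1]$. They are therefore uniform limits of networks with the same weights, other biases, and $\sigma_*$ in every neuron.
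\end{remark}

\section{Upper bound}\label{sec:upper}

The main task is to interpolate arbitrary bounded data on a grid of mesh $1/N$ at cost $O(N^{s_L})$. We first treat \emph{flat} data, whose coefficients in certain systems are all at most of the size typical for random signs. The last layer then builds arbitrary data from products of flat ones. In this section $C$ depends only on $d$, $r$ and fixed cutoff functions.

\subsection{Products of flat vectors}

The first lemma is a weighted relative of the partial colouring theorems of \citet{spencer} and \citet{gluskin}. It replaces a union bound, which would cost a logarithm.

\begin{lemma}\label{lem:flat}
Let $(v_j)$ be a finite or countable family in $\R^n$ that contains the coordinate vectors and satisfies $\sum_jv_j(i)^2\le\Lambda$ for every $i$. Let $\cK=\{y:|\ip{v_j}y|\le1\text{ for all }j\}$. For every $\mu\in\R^n$ there are $y,y'\in\cK$ with
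\[
\sum_i\mu_iy_iy_i'\ge\frac{\|\mu\|_1}{36\Lambda}.
\]
\end{lemma}

\begin{proof}
Choose $a_i\in\{\pm1\}$ with $a_i\mu_i=|\mu_i|$. Discard zero vectors, and add to the family the vectors $(a_iv_j(i))_i$. For the enlarged family, still denoted $(v_j)$, the sums of squares are at most $2\Lambda$. It suffices to find $y$ satisfying all the enlarged constraints and $\sum_i|\mu_i|y_i^2\ge\|\mu\|_1/(36\Lambda)$, since we can then take $y_i'=a_iy_i$. By compactness we may assume that the family is finite and contains both copies of each coordinate constraint.

Let $\Phi(t)=\max\{1-t^2,0\}^3$, which is even, log-concave and $C^2$. Let $y$ be random with density $\rho$ proportional to $\prod_j\Phi(\ip{v_j}y)$. The variable $X_j=\ip{v_j}y$ has a density $\Phi(t)q_j(t)$, where $q_j$ is a multiple of a marginal of the product of the other factors. Marginals of log-concave functions are log-concave \citep{prekopa}. As $q_j$ is also even, it is nonincreasing in $|t|$. Chebyshev's integral inequality, with weight $\Phi$ on $[0,1]$, gives
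\[
\E(1-X_j^2)^{-2}\le\frac{\int_0^1(1-t^2)\,dt}{\int_0^1(1-t^2)^3\,dt}=\frac{35}{24}<\frac32 .
\]
We have $\int\partial_i^2\rho=0$ and $-(\log\Phi)''\le12(1-t^2)^{-2}$ on $(-1,1)$. Integrating over $\{\rho>0\}$,
\[
\int\frac{(\partial_i\rho)^2}{\rho}=-\int\rho\,\partial_i^2\log\rho\le12\sum_jv_j(i)^2\,\E(1-X_j^2)^{-2}\le36\Lambda .
\]
As in the Cram\'er--Rao inequality, Cauchy--Schwarz yields $1=(\int y_i\partial_i\rho)^2\le36\Lambda\,\E y_i^2$. Multiplying by $|\mu_i|$ and summing shows that some value of $y$ has the required property.
\end{proof}

\subsection{Interpolation with one hidden layer}

Fix $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ equal to $1$ on $[-\frac{15}{32},\frac{15}{32}]^d$.

\begin{lemma}\label{lem:ridge}
Let $M\in\N$, and let $z_i$ be the centers of the $M^d$ cubes of side $1/M$ that partition $[0,1]^d$. There is a countable family $(v_j)$ in $\R^{M^d}$, with $\sum_jv_j(i)^2\le C$ for every $i$, such that
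\[
\sup_j|\ip{v_j}h|\le1\quad\Longrightarrow\quad\Bigl[\sum_ih_i\,\chi(M(\cdot-z_i))\Bigr]_1\le CM^{(d+1)/2}.
\]
\end{lemma}

\begin{proof}
Fourier inversion in polar coordinates gives
\[
\chi(x)=\int_{S^{d-1}}p_\theta(\theta\cdot x)\,d\theta,\qquad
p_\theta(t)=\operatorname{Re}\int_0^\infty s^{d-1}\hat\chi(s\theta)\exp(2\pi\mathrm ist)\,ds .
\]
One integration by parts shows that each derivative of $p_\theta(t)$ in $(\theta,t)$ is $O((1+|t|)^{-1})$. By Proposition~\ref{prop:calc}(i), the cost in the statement is at most
\begin{equation}\label{eq:ridge}
CM\sup_{\theta\in S^{d-1},\,|t|\le dM}\Bigl|\sum_ih_i\,p_\theta'(t-M\theta\cdot z_i)\Bigr|.
\end{equation}

We control this supremum by local Fourier coefficients. Let $\kappa:\R^{d-1}\to S^{d-1}$ run over the $2d$ maps that insert a coordinate $\pm1$ and normalize. The sets $\kappa([-1,1]^{d-1})$ cover the sphere. Fix $\zeta\in C_c^\infty((-1,1)^d)$ equal to $1$ on $[-\frac12,\frac12]^d$. For $\alpha\in\Z^{d-1}$ with $\|\alpha\|_\infty\le M$, $b\in\Z$ with $|b|\le dM$, and $u=(u',u_d)\in[-1,1]^d$, put
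\[
F_i^{\kappa,\alpha,b}(u)=\zeta(u)\,p'_{\theta(u)}\bigl(b+u_d-M\theta(u)\cdot z_i\bigr),\qquad\theta(u)=\kappa\Bigl(\frac{\alpha+u'}M\Bigr).
\]
Every derivative of positive order of $M\theta(u)$ is bounded independently of $M$. The Fourier coefficients on $[-1,1]^d$ therefore satisfy
\[
|\widehat F_i^{\kappa,\alpha,b}(\nu)|\le\frac{C(1+|\nu|)^{-2d-2}}{1+|b-M\kappa(\alpha/M)\cdot z_i|},\qquad\nu\in\Z^d .
\]
Let $(v_j)$ consist of the real and imaginary parts of the vectors
\[
\bigl(M^{-(d-1)/2}(1+|\nu|)^{d+1}\widehat F_i^{\kappa,\alpha,b}(\nu)\bigr)_i .
\]
For fixed $i,\kappa,\alpha$, the sum of their squares over $b$ and $\nu$ is $O(M^{1-d})$. There are $O(M^{d-1})$ pairs $(\kappa,\alpha)$, so $\sum_jv_j(i)^2\le C$.

If all $|\ip{v_j}h|\le1$, summing the Fourier series gives $|\sum_ih_iF_i^{\kappa,\alpha,b}|\le CM^{(d-1)/2}$. Every pair $(\theta,t)$ in \eqref{eq:ridge} equals $(\theta(u),b+u_d)$ for some $\kappa,\alpha,b$ and some $u$ with $\zeta(u)=1$. The claim follows.
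\end{proof}

\subsection{Interpolation with deep networks}

Fix $\varphi_0\in C_c^\infty((-\frac14,\frac14))$ with integral $1$ and vanishing moments of orders $1,\dots,\lceil r\rceil$. Set
\[
\varphi(x)=\prod_{j=1}^d\varphi_0(x_j),\qquad\varphi_N(x)=N^d\varphi(Nx),\qquad\Theta_L=\sum_{\ell=1}^L\ell^3\,2^{-(d-2)\ell}.
\]
For $d\ge3$ the numbers $\Theta_L$ are bounded.

\begin{lemma}\label{lem:interp}
Let $d\ge2$, $L\ge2$, and let $N\ge2$ be a power of two. There are a power of two $N_1\in[2,N]$ and a set $\cX\subset N^{-1}(\Z+\frac12)^d$, invariant under translation by $N_1^{-1}\Z^d$ and with at least $(N/2)^d$ points in $[0,1]^d$, such that
\[
\Bigl[\sum_{z\in\cX}c_z\,\varphi(N(\cdot-z))\Bigr]_L\le C\Theta_LN^{s_L}\qquad\text{whenever all }|c_z|\le1 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the scales.} Put $t=e_L\log_2N$ and $m_\ell=\lceil t/e_\ell\rceil+2\ell$. Let $k$ be the least $\ell\ge2$ with $2^{m_\ell}\ge N$. Then $k\le L$. Set $N_\ell=\min\{N,2^{m_\ell}\}$ for $1\le\ell\le k$, so that $N_k=N$. By \eqref{eq:exp},
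\[
m_1\le2t+3,\qquad m_\ell-\tfrac d2m_{\ell-1}\le t+d+1-(d-2)\ell .
\]
We have $N_{\ell-1}=2^{m_{\ell-1}}$ for $2\le\ell\le k$, except possibly when $k=2$ and $N_1=N$. In that case $N_2N_1^{-d/2}\le1$. Hence
\begin{equation}\label{eq:Gamma}
\Gamma:=N_1^{1/2}+\sum_{\ell=2}^k\ell^3N_\ell N_{\ell-1}^{-d/2}\le C\Theta_LN^{e_L}.
\end{equation}
We shall bound the cost at depth $k$ by $CN^{d/2}\Gamma$. A \emph{cell of level $\ell$} is a grid cube of side $1/N_\ell$ in $[0,1]^d$. A \emph{function of level $\ell$} is constant on these cells, and we identify it with its vector of values. Write $n_\ell=(N_\ell/N_{\ell-1})^d$.

\emph{Step 2: the set $\cX$.} Call a point of $N^{-1}(\Z+\frac12)$ good if, for every $\ell<k$, its distance from $N_\ell^{-1}\Z$ is at least $1/(16\ell^2N_\ell)$. An interval $(0,x)$ contains at most $2x$ points of $\Z+\frac12$. Level $\ell$ therefore excludes a proportion at most $1/(4\ell^2)$, and at least half of the points are good. Let $\cX$ consist of the points with all coordinates good. Let $E\subset[0,1]$ be the set of points within $1/(4N)$ of a good point. A good point is also at distance at least $1/(2N)$ from $N_\ell^{-1}\Z$, so
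\begin{equation}\label{eq:dist}
\operatorname{dist}(E,N_\ell^{-1}\Z)\ge\frac1{32\ell^2N_\ell},\qquad\ell<k .
\end{equation}

\emph{Step 3: flat functions.} For $2\le\ell<k$, fix a Hadamard matrix of order $N_\ell/N_{\ell-1}$. Consider the $n_\ell$ functions $w(x)=\prod_jw_j(x_j)$ of level $\ell$, where each $w_j$ has period $1/N_{\ell-1}$ and its values over a period form a row of this matrix. They are orthogonal on each cell $Q$ of level $\ell-1$. Thus every $h$ of level $\ell$ satisfies
\begin{equation}\label{eq:walsh}
h=n_\ell^{-1/2}\sum_ww\,h_w,\qquad h_w(Q)=n_\ell^{-1/2}\sum_{Q'\subset Q}w(Q')h(Q'),
\end{equation}
where $Q'$ runs over cells of level $\ell$, and $h_w$ has level $\ell-1$.

Start from $y$ of level $k-1$ and iterate $h\mapsto h_w$. This gives $D_\ell=(N_{k-1}/N_\ell)^d$ \emph{descendants} of level $\ell$, the only one of level $k-1$ being $y$. Call $y$ \emph{flat} if
\begin{itemize}
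\item $\|y\|_\infty\le1$;
\item every descendant of level $\ell$ is bounded by $\ell$;
\item every descendant of level $1$ satisfies the constraints of Lemma~\ref{lem:ridge} with $M=N_1$.
\end{itemize}
A given entry of $y$ affects exactly one entry of each descendant of level $\ell$, with coefficient $\pm D_\ell^{-1/2}$. The flat functions therefore form a set $\cK$ as in Lemma~\ref{lem:flat}, with $\Lambda=1+\sum_{\ell\ge1}\ell^{-2}+C$. This number does not depend on $k$ or $N$.

\emph{Step 4: flat functions are cheap.} Let $y$ be flat. We show by induction that each descendant $h$ of level $\ell$ agrees on $E^d$ with a function $H$ such that $[H]_\ell\le B_\ell$, where
\begin{equation}\label{eq:B}
B_1=CN_1^{(d+1)/2},\qquad B_\ell=n_\ell^{1/2}\bigl(B_{\ell-1}+32d\ell^3N_\ell\bigr).
\end{equation}
For $\ell=1$ this is Lemma~\ref{lem:ridge}, by \eqref{eq:dist} and the choice of $\chi$.

For $\ell\ge2$, let $\sigma\in\Sigma$ be the triangle wave with $\sigma(s)=s$ on $[-\ell,\ell]$ and $\sigma(s+2\ell)=-\sigma(s)$. By \eqref{eq:dist}, the $\{0,1\}$-valued function $(1-w_j)/2$ on $E$ has a $16\ell^2N_\ell$-Lipschitz extension $b_{w,j}$ to $\R$. Let $H_w$ represent $h_w$, and put
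\[
H(x)=n_\ell^{-1/2}\sum_w\sigma\Bigl(H_w(x)+2\ell\sum_{j=1}^db_{w,j}(x_j)\Bigr).
\]
Since $|h_w|\le\ell$, the term indexed by $w$ equals $wh_w$ on $E^d$. So $H=h$ there, by \eqref{eq:walsh}. Proposition~\ref{prop:calc}(i) gives $[H]_\ell\le B_\ell$, which completes the induction. Dividing \eqref{eq:B} by $N_\ell^{d/2}$ and summing, we obtain
\begin{equation}\label{eq:sum}
n_k^{1/2}(B_{k-1}+N)\le CN^{d/2}\Gamma .
\end{equation}

\emph{Step 5: the last layer.} Let $\mathcal P$ be the compact set of products $uyy'$, where $y,y'$ are flat and $u(x)=\prod_ju_j(x_j)$ has level $k$, with each $u_j$ taking values $\pm1$. Let $\mu$ be any function of level $k$, and choose the values of the $u_j$ as independent random signs. For each cell $Q$ of level $k-1$, put $\mu'(Q)=\sum_{Q'\subset Q}\mu(Q')u(Q')$.

Khintchine's inequality states that $\E|\sum_ia_i\xi_i|\ge2^{-1/2}\|a\|_2$ \citep{haagerup}. Applying it in each of the $d$ variables, together with Minkowski's inequality, gives
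\[
\E|\mu'(Q)|\ge2^{-d/2}\Bigl(\sum_{Q'\subset Q}\mu(Q')^2\Bigr)^{1/2}\ge2^{-d/2}n_k^{-1/2}\sum_{Q'\subset Q}|\mu(Q')| .
\]
Fix $u$ with $\|\mu'\|_1\ge2^{-d/2}n_k^{-1/2}\|\mu\|_1$, and apply Lemma~\ref{lem:flat} to $\mu'$. We get $\max_{p\in\mathcal P}\ip\mu p\ge\|\mu\|_1/(Cn_k^{1/2})$. As $\mu$ was arbitrary, the separation theorem shows that every function of level $k$ bounded by $1$ lies in $Cn_k^{1/2}\operatorname{conv}\mathcal P$.

It remains to treat the data $c_z=u(z)y(z)y'(z)$. Let $Y,Y'$ represent $y,y'$ as in Step 4. Put $U_j(s)=\sum_au_j(a)\varphi_0(N(s-a))$, summed over the good $a\in[0,1]$. This function is $CN$-Lipschitz and vanishes outside $E$. Fix a smooth periodic $\lambda$ with $\lambda(s)=s$ for $|s|\le\max\{1,\|\varphi_0\|_\infty\}$. On the whole cube,
\[
\sum_{z\in\cX}c_z\,\varphi(N(x-z))=\lambda(Y(x))\,\lambda(Y'(x))\prod_{j=1}^d\lambda(U_j(x_j)).
\]
By Proposition~\ref{prop:calc}(iv), this has cost at most $C(B_{k-1}+N)$ at depth $k$. General data thus cost at most $Cn_k^{1/2}(B_{k-1}+N)$. We conclude by \eqref{eq:sum} and \eqref{eq:Gamma}.
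\end{proof}

\subsection{Approximation of a regular function}

Averaging over translations fills the gaps in $\cX$.

\begin{lemma}\label{lem:conv}
Let $d\ge2$, $L\ge2$ and $N\in\{1,2,4,\dots\}$. Every bounded continuous $g:\R^d\to\R$ satisfies $[g*\varphi_N]_L\le C\Theta_LN^{s_L}\|g\|_\infty$.
\end{lemma}

\begin{proof}
Take $\cX$ and $N_1$ from Lemma~\ref{lem:interp}, with $2N$ in place of $N$. The number of points of $\cX$ in $[0,1]^d$ is $\vartheta(2N)^d$ with $\vartheta\ge2^{-d}$. For $\tau\in[0,1/N_1]^d$, set
\[
F_\tau(x)=\sum_{z\in\cX}g(2z-2\tau)\,\varphi(2N(x-z)).
\]
By periodicity, the cubes $z-[0,1/N_1]^d$, $z\in\cX$, cover almost every point exactly $\vartheta(2N/N_1)^d$ times. Therefore
\[
N_1^d\int F_\tau(x/2+\tau)\,d\tau=\vartheta(2N)^d\int_{\R^d}g(2y)\,\varphi(N(x-2y))\,dy=\vartheta\,(g*\varphi_N)(x).
\]
Now apply Lemma~\ref{lem:interp} and Proposition~\ref{prop:calc}(iii) under the integral.
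\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Extend $f\in\Lip_r$ to $\R^d$ as in the definition. Taylor's formula and the vanishing moments give $\|f-f*\varphi_N\|_\infty\le CN^{-r}$. Hence $f_J=f*\varphi_{2^J}*\varphi_{2^J}$ satisfies $\|f-f_J\|_\infty\le C2^{-Jr}$. As in the reproducing formula of \citet{rychkov},
\[
f_j-f_{j-1}=g_j*(\varphi_{2^j}+\varphi_{2^{j-1}}),\qquad g_j=f*(\varphi_{2^j}-\varphi_{2^{j-1}}),\qquad\|g_j\|_\infty\le C2^{-jr}.
\]
Lemma~\ref{lem:conv}, applied to these differences and to $f_0$, yields
\[
[f_J]_L+|f_J(0)|\le C\Theta_L\sum_{j=0}^J2^{j(s_L-r)}.
\]
If $r>s_L$, this is bounded in $J$, and Proposition~\ref{prop:calc}(ii) gives error zero.

If $r<s_L$, it is at most $C_12^{J(s_L-r)}$, where $C_1=C\Theta_L/(1-2^{r-s_L})$. For $K\ge C_1$, choose the largest $J$ for which this is at most $K$. The error is then at most $C(K/C_1)^{-r/(s_L-r)}$. For $K<C_1$, the zero network satisfies the same bound.

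When $d\ge3$ and $r<d/2$, both $C_1$ and $r/(s_L-r)$ are bounded in $L$. Letting $L\to\infty$ gives the bound for $L=\infty$.
\end{proof}

\section{Lower bound}\label{sec:lower}

For $N\in\N$, let $\Pi_N$ be the orthogonal projection onto the functions that are constant on the $N^d$ grid cubes of side $1/N$. We compare the fine-scale complexity and the local complexity
\[
t_L(N)=G\bigl((I-\Pi_N)\cF_L\bigr),\qquad w_L(\delta)=G\bigl(\{f\in\cF_L:\|f\|_2\le\delta\}\bigr).
\]
Both are at most $G_0$, by Corollary~\ref{cor:global} and (G1). Splitting a convex hull by a finite-dimensional projection is a known way to bound its local complexity, see \citet{bkp}. Here the argument is iterated, so its leading constant must tend to one. In the next two lemmas $C$ is universal.

If $S\subset\cF_L$ lies in a ball of radius $\delta$, then $(S-S)/2$ lies in $\cF_L$ and in the ball of radius $\delta$ about $0$. Hence
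\begin{equation}\label{eq:local}
G(S)=G((S-S)/2)\le w_L(\delta).
\end{equation}

\begin{lemma}\label{lem:layer}
Let $L\ge0$, $0<a\le\frac12$ and $A\ge G_0$. Suppose that $w_L(\delta)\le A\delta^a$ for all $\delta>0$. Then, for all $\delta>0$ and $N\in\N$,
\[
\log\cN(\cF_L,\delta)\le CA^2\delta^{2a-2},\qquad t_{L+1}(N)\le\exp(C\sqrt a)\,AN^{-a}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:local} and (G2), $\log\cN(\cF_L,\delta)\le\log\cN(\cF_L,2\delta)+CA^2\delta^{2a-2}$. One ball suffices for $\delta\ge1$. Summing a geometric series of ratio $2^{2a-2}\le\frac12$ proves the first estimate.

For the second, note that $a^{-a}\le\exp(\sqrt a)$. If $N\le a^{-10}$, then $t_{L+1}(N)\le G_0\le a^{-10a}AN^{-a}$, as required. Otherwise choose $\delta=2^{-j}$ with
\[
\frac1{2aN}<\delta\le\frac1{aN}\le a^9 .
\]

We first discretize the activations. For $i\ge0$, give $\sigma\in\Sigma$ the code $\pi_i(\sigma)=(\lfloor2^i\sigma(k2^{-i})\rfloor)_{|k|\le2^i}$. The middle entry is $0$ and consecutive entries differ by at most $1$, so there are at most $3^{2^{i+1}}$ codes. Functions with the same code differ by at most $2^{1-i}$ on $[-1,1]$. Take independent standard Gaussian variables $\gamma_{i,\pi}$, independent of $Z$, and put
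\[
Y(\sigma)=\sum_{i>j}2^{2-i}\gamma_{i,\pi_i(\sigma)}.
\]
Then $\E\sup_\Sigma Y\le C\sum_{i>j}2^{-i/2}\le C\sqrt\delta$. If $\pi_j(\sigma)=\pi_j(\sigma')$, considering the first $i>j$ at which the codes differ shows that $\sup_{[-1,1]}|\sigma-\sigma'|^2\le\E(Y(\sigma)-Y(\sigma'))^2$.

Let $\Sigma'$ be a class of activations with the same $\pi_j$, and let $S$ be the part of $\cF_L$ in one ball of a minimal $\delta$-cover. For $\sigma,\sigma'\in\Sigma'$ and $g,g'\in S$,
\[
\|\sigma\circ g-\sigma'\circ g'\|_2^2\le(1+a)\|g-g'\|_2^2+(1+1/a)\,\E(Y(\sigma)-Y(\sigma'))^2 .
\]
By (G1) and \eqref{eq:local},
\[
G(\Sigma'\circ S)\le\sqrt{1+a}\,A\delta^a+C\sqrt{\delta/a}\le(1+Ca)A\delta^a .
\]
The last step uses $\sqrt{\delta/a}\le6a\delta^a$. This follows from $\delta\le a^9$ if $a\le\frac13$, and from $\delta\le1$ otherwise.

The number $m$ of pairs $(\Sigma',S)$ satisfies $\log m\le C/\delta+CA^2\delta^{2a-2}\le CA^2\delta^{2a-2}$. Each $\sigma\circ g$ is 1-Lipschitz, so $\|(I-\Pi_N)(\sigma\circ g)\|_2\le1/N$. Convex hulls do not change $G$. Thus (G1) and (G3) give
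\[
t_{L+1}(N)\le(1+Ca)A\delta^a+\frac{CA\delta^a}{N\delta}\le(1+Ca)\,a^{-a}AN^{-a}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:local}
Let $d\ge2$, $L\ge1$ and $A\ge G_0$. If $t_L(N)\le AN^{-e_L}$ for all $N\in\N$, then $w_L(\delta)\le\exp(C\sqrt{e_L})\,A\delta^{e_{L+1}}$ for all $\delta>0$.
\end{lemma}

\begin{proof}
Write $a=e_{L+1}=e_L/s_L\le e_L$, so that $d/(2s_L)=1-a$. If $\delta>a$, then $w_L(\delta)\le G_0\le a^{-a}A\delta^a$. Otherwise take $N=\lfloor(a/\delta)^{1/s_L}\rfloor\ge\frac12(a/\delta)^{1/s_L}$. The range of $\Pi_N$ has dimension $N^d$, so
\[
w_L(\delta)\le t_L(N)+\delta N^{d/2}\le(2^{e_L}A+a)(\delta/a)^a .
\]
Both bounds have the stated form.
\end{proof}

Since $\cF_0$ has dimension $d$, we have $w_0(\delta)\le\sqrt d\min\{\delta,1\}\le G_0\delta^{e_1}$. Alternating the two lemmas gives, for every $L\ge1$,
\begin{equation}\label{eq:final}
t_L(N)\le\Lambda_LN^{-e_L},\qquad w_L(\delta)\le\Lambda_L\delta^{e_{L+1}},\qquad\Lambda_L=G_0\exp\Bigl(C\sum_{\ell=1}^L\sqrt{e_\ell}\Bigr).
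\end{equation}
For $d\ge3$ the $e_\ell$ decay geometrically, so $\sup_L\Lambda_L<\infty$.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Fix $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $\|\psi\|_2=1$. The functions $\psi_i(x)=N^{d/2}\psi(Nx-i)$, $i\in\{0,\dots,N-1\}^d$, are orthonormal and orthogonal to the range of $\Pi_N$. Their supports are disjoint, so there is $c_0=c_0(d,r)>0$ such that
\[
f_\xi=c_0N^{-r-d/2}\sum_i\xi_i\psi_i\in\Lip_r\qquad\text{for all }\xi\in\{\pm1\}^{N^d}.
\]
Suppose that every $f_\xi$ is within $\eps$ in $L^2$ of some $\phi_\xi\in\nN(L,K)$. Let $\xi_i$ be the sign of $Z(\psi_i)$. Projecting onto the span of the $\psi_i$ and using (G1) and Cauchy--Schwarz, we obtain
\[
Kt_L(N)\ge\E\sum_iZ(\psi_i)\ip{\phi_\xi}{\psi_i}\ge c_1N^{d/2-r}-\eps N^{d/2},\qquad c_1=c_0\sqrt{2/\pi}.
\]
By \eqref{eq:final},
\begin{equation}\label{eq:eps}
\eps\ge c_1N^{-r}-\Lambda_LKN^{-s_L}.
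\end{equation}
Take $B=\max\{1,2\Lambda_L/c_1\}$ and $N=\lceil(BK)^{1/(s_L-r)}\rceil$. Then
\[
\eps\ge\tfrac12c_1N^{-r}\ge2^{-r-1}c_1(BK)^{-r/(s_L-r)}.
\]
For $d\ge3$ and $r<d/2$, both $B$ and $r/(s_L-r)$ are bounded in $L$. For $L=\infty$, the finitely many $\phi_\xi$ can be given a common finite depth. Then \eqref{eq:eps} holds with $G_0$ and $d/2$ in place of $\Lambda_L$ and $s_L$, and we conclude in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Since $2-2e_{L+1}=d/s_L$, the upper bound follows from \eqref{eq:final} and the first estimate of Lemma~\ref{lem:layer}.

For the lower bound, apply Lemma~\ref{lem:interp} with $N\ge8$ and with $\varphi$ chosen for $r=1$. Let $n\ge(N/2)^d$ be the number of points of $\cX$ in the cube. By the Gilbert--Varshamov bound, there are at least $2^{n/8}$ sign vectors $(c_z)$ at mutual Hamming distances at least $n/8$. The corresponding sums of bumps vanish at $0$, and their mutual $L^2$ distances are bounded below by a positive constant. After division by $C\Theta_LN^{s_L}$ they belong to $\cF_L$. For small $\eps$, take the largest power of two $N$ for which the resulting lower bound on the distances exceeds $2\eps$. Then $\log\cN(\cF_L,\eps)\ge cN^d\ge c'(\Theta_L\eps)^{-d/s_L}$.
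\end{proof}

\section{Conclusions}

For networks of unrestricted width with arbitrary 1-Lipschitz activations, we have found the exact order of the approximation error for $d\ge2$, $L\ge2$ and $r\ne s_L$. For $d\ge3$ and $r<d/2$ the result is uniform in the depth. The factor $L$ in \eqref{eq:old} then disappears, and depth acts through the exponent $s_L$ alone.

Several cases are left open. These are the critical smoothness $r=s_L$, the exact dependence on $L$ of the constants when $d=2$ or $r=d/2$ or the activations are monotone, and the least width needed to attain the rates.

\appendix
\section{Proof of the Rademacher estimate}\label{app}

We prove Lemma~\ref{lem:rad} by constructing many convex functions on $\R^n$ that no $\sigma\in\Sigma$ can increase. The construction uses the bracket matching of \citet{gk} and a basis of noncrossing products in the manner of \citet{rtw}.

\begin{proof}[Proof of Lemma~\ref{lem:rad}]
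\emph{Step 1: brackets.} In $\xi\in\{\pm1\}^n$, read $-1$ as an opening bracket and $+1$ as a closing bracket. Let $M(\xi)$ be the set of matched pairs $(i,j)$, $i<j$, and $U(\xi)$ the set of unmatched positions. The unmatched $+1$'s precede the unmatched $-1$'s, and no matched pair encloses an unmatched position.

With $S_p=\xi_1+\dots+\xi_p$, the number of unmatched $+1$'s is $\max_{0\le p\le n}S_p$. Thus $|U(\xi)|=2\max_pS_p-S_n$, and the reflection principle gives
\begin{equation}\label{eq:U}
\E|U(\xi)|\le2\,\E|S_n|\le2\sqrt n .
\end{equation}
Define functions of $\eta\in\{\pm1\}^n$ by
\[
P_\xi(\eta)=\prod_{(i,j)\in M(\xi)}(\eta_j-\eta_i)\prod_{l\in U(\xi)}(1+\xi_l\eta_l).
\]
The support of $P_\xi$ is obtained from $\xi$ by swapping entries within matched pairs. So if $g_1<\dots<g_n$, then $\xi$ is the unique maximizer of $\ip\cdot g$ on this support. The $P_\xi$ therefore form a triangular basis of all functions on $\{\pm1\}^n$. Moreover, for $P=\sum_\xi a_\xi P_\xi\ne0$ and such $g$,
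\begin{equation}\label{eq:lead}
\max_{P(\eta)\ne0}\ip\eta g=\max_{a_\xi\ne0}\ip\xi g,
\end{equation}
and $P(\xi)\ne0$ at each maximizer of the right side.

\emph{Step 2: a permutation invariant space.} For an integer $0\le k\le n/2$, let $V_k$ be spanned by the functions that change sign under each of some $k$ disjoint transpositions of the coordinates. This space is invariant under all permutations of the coordinates. We claim that the $P_\xi$ with $|M(\xi)|\ge k$ form a basis of $V_k$.

They belong to $V_k$. If they do not span it, some nonzero $P\in V_k$ involves only $P_\xi$ with $|M(\xi)|<k$. Take $g=(1,\dots,n)$, and let $\xi$ maximize the right side of \eqref{eq:lead}. Let $p$ be the position of its last unmatched $+1$, or $0$ if there is none. The set
\[
J=\{i\le p:\xi_i=-1\}\cup\{i>p:\xi_i=+1\}
\]
contains one position of each matched pair and nothing else, so $|J|<k$.

Let $O$ be the orbit of $\xi$ under permutations of the positions outside $J$. At those positions the $+1$'s of $\xi$ precede its $-1$'s. Every other $\eta\in O$ thus has $\ip\eta g>\ip\xi g$, and $\sum_{\eta\in O}P(\eta)=P(\xi)\ne0$. However, among any $k$ disjoint transpositions one avoids $J$, so every element of $V_k$ sums to zero over $O$. This contradiction proves the claim. In particular,
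\begin{equation}\label{eq:dim}
\dim V_k=\#\{\xi:|U(\xi)|\le n-2k\}.
\end{equation}

\emph{Step 3: convex functions that activations cannot increase.} For $0\ne P\in V_k$, put $D_P(g)=\max_{P(\eta)\ne0}\ip\eta g$. We claim that for all $g\in\R^n$ and $\sigma\in\Sigma$,
\begin{equation}\label{eq:mono}
D_P(\sigma(g))\le D_P(g)+(n-2k)\|\sigma(g)-g\|_\infty .
\end{equation}
By permutation invariance and continuity, we may assume $g_1<\dots<g_n$. If $P(\eta)\ne0$, then $\eta$ lies in the support of some $P_\xi$ with $a_\xi\ne0$. Step 2 gives $|U(\xi)|\le n-2k$. Hence
\[
\ip\eta{\sigma(g)}\le\sum_{(i,j)\in M(\xi)}(g_j-g_i)+\sum_{l\in U(\xi)}\xi_l\sigma(g_l)\le\ip\xi g+(n-2k)\|\sigma(g)-g\|_\infty ,
\]
and \eqref{eq:mono} follows from \eqref{eq:lead}.

Next, for any $g$ and $\sigma$, choose $s\le t$ in $\{0,g_1,\dots,g_n\}$ and $\tilde\sigma\in\{\sigma,-\sigma\}$ with $\tilde\sigma(t)-\tilde\sigma(s)=\Psi(\sigma(g))$. Then $t-s\ge\Psi(\sigma(g))$. The function $x-\tilde\sigma(x)$ is nondecreasing, 2-Lipschitz and zero at $0$. Its increase over the interval defining $\Psi(g)$ is at most
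\[
\bigl(t-s-\Psi(\sigma(g))\bigr)+2\bigl(\Psi(g)-(t-s)\bigr)\le2\bigl(\Psi(g)-\Psi(\sigma(g))\bigr).
\]
The right side therefore bounds $\|\tilde\sigma(g)-g\|_\infty$. Apply \eqref{eq:mono} to $(g,\tilde\sigma)$ and to $(-g,-\tilde\sigma(-\,\cdot))$. It follows that the convex function
\[
R_P(g)=\max\{D_P(g),D_P(-g)\}+2(n-2k)\Psi(g)
\]
satisfies $R_P(\sigma(g))\le R_P(g)$. Consequently $\sup_\cH R_P=\max_TR_P$.

\emph{Step 4: counting.} Write $h_T(\xi)=\max_{g\in T}\ip\xi g$, and define $h_\cH$ likewise. List $\{\pm1\}^n$ in order of nondecreasing $h_T$. By Gaussian elimination, exactly $\dim V_k$ points occur as the last point of the support of some nonzero $P\in V_k$. For such a point $\xi$ and such a $P$, the symmetry of $T$ gives
\[
h_\cH(\xi)\le\sup_\cH R_P=\max_TR_P\le h_T(\xi)+2(n-2k).
\]
By \eqref{eq:dim}, $\mathbb P\bigl(h_\cH-h_T\le2(n-2k)\bigr)\ge\mathbb P(|U|\le n-2k)$ for every $k$. As $|U|$ takes only values of the form $n-2k$, the variable $h_\cH-h_T$ is stochastically dominated by $2|U|$. The lemma follows from \eqref{eq:U}.
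\end{proof}

\end{document}
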